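# Local Learning Coefficient Estimation by Constant Stepsize SGLD: An Exact Asymptotic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local learning coefficient (LLC) measures the degeneracy of a minimum of a loss function. It is routinely estimated by averaging the loss along a run of stochastic gradient Langevin dynamics (SGLD) with a constant stepsize. Why this works, and what bias the stepsize introduces, are open problems. We determine the limit of the estimator at an arbitrary local minimum of a real-analytic loss, as the inverse temperature tends to infinity. We assume nothing about the type of singularity or about the loss away from the minimum. The run has polynomial length, the localizing prior tightens slowly, and the learning rate may be any constant below the stability threshold of gradient descent. The gradients may be exact, or may be minibatch gradients of a well-specified model. We show that SGLD samples the Gibbs distribution of an explicit modified loss, which has the same LLC as the original one. Consequently, the estimator converges to the LLC plus a bias determined by a Lyapunov equation for the Hessian. This gives a necessary and sufficient stepsize condition for consistency, and a corrected estimator that is consistent without a vanishing learning rate.

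## 1. Introduction

Minima of neural network losses are typically degenerate, so the Hessian does not describe their geometry. Singular learning theory replaces the parameter count by the local learning coefficient (Watanabe, 2009; Lau et al., 2025). Let $f$ be a population loss with a local minimum at the origin, normalized so that $f(0)=0$. Its LLC is
$$\lambda=\sup\{t>0: f^{-t}\text{ is integrable on some neighborhood of }0\}.$$
Equivalently, the local volume of $\{f\le v\}$ scales as $v^\lambda$, up to logarithms. At a nondegenerate minimum in $\mathbb R^d$, we have $\lambda=d/2$.

In practice, $\lambda$ is estimated with SGLD (Welling and Teh, 2011). Let $L$ be the training loss, with $L(0)=0$. Starting from $X_0=0$, one runs
$$X_{k+1}=X_k-\eta\Big(\nabla L(X_k)+\frac\gamma\beta X_k+w_k(X_k)\Big)+\sqrt{2\eta/\beta}\,\xi_k \tag{1}$$
and reports
$$\hat\lambda=\frac\beta T\sum_{k=1}^T L(X_k). \tag{2}$$
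Here $\eta$ is the learning rate, $\beta$ is the inverse temperature, and $\gamma$ is the strength of a localizing Gaussian prior. The $\xi_k$ are independent standard normal vectors, and $w_k$ is the noise of a minibatch of size $m$. In the LLC literature, our $\beta$ is written $n\beta$, and the stepsize is $\epsilon=2\eta/\beta$.

For exact samples from a local tempered posterior, (2) is justified by Watanabe (2013). Algorithm (1) does not produce exact samples, and on a deep linear network it need not even be globally stable. Hitchcock and Hoogland (2025) find that it nevertheless recovers the LLC in experiments, and they pose the explanation as an open theoretical problem. Elliott et al. (2026, Remark E.12) list the stepsize-dependent bias among the related open problems.

Our starting point is the method of Chen, Mou and Maguluri (2021) for constant stepsize stochastic approximation. They rescale the iterate so that drift and noise balance. On that scale, only the linearized drift and the noise covariance matter, and they identify the limit by applying the stationarity equation to test functions. At a singular minimum, no single rescaling captures the geometry. We therefore apply their rescaling around *every* point the algorithm visits, and use the stationarity equation to join these local descriptions.

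Our goal is to find the limit of $\hat\lambda$ as $\beta\to\infty$.

### 1.1 Main Contributions

We make two contributions.

*Characterizing the Long-Run Distribution.* Over a run of polynomial length, Algorithm (1) stays near the minimum. Its time averages are asymptotically those of a Gibbs distribution for an explicit modified loss. The scaled modified loss has a Gamma limit with shape $\lambda$ (Theorem 2.1). This holds for every analytic singularity and does not require $\eta\to0$.

*Determining the Limit of the Estimator.* Let $a_1\ge\dots\ge a_d\ge0$ be the eigenvalues of $H=\nabla^2f(0)$. Put $\delta=\eta\beta/(2m)$ for minibatch gradients of a well-specified model, and $\delta=0$ for exact gradients. If $\eta\to\eta_*$ with $\eta_*a_1<2$ and $\delta\to\delta_*<\infty$, we prove that
$$\hat\lambda\ \longrightarrow\ \lambda+\frac{\eta_*+2\delta_*}{2}\sum_{i=1}^d\frac{a_i}{2-\eta_*a_i}\qquad\text{in probability} \tag{3}$$
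(Theorem 3.1). Thus the degenerate directions contribute no bias. In this regime, when $H\neq0$, the minibatch estimator is consistent if and only if
$$\epsilon=o\big(\min\{1/\beta,\ m/\beta^2\}\big).$$

### 1.2 An Illustrative Example

Take $d=1$, $L(x)=f(x)=ax^2/2$ with $0<\eta a<2$, and $\gamma=0$. Let $w_k$ be Gaussian with variance $a/m$. The scaled iterate $Y_k=\sqrt\beta X_k$ satisfies
$$Y_{k+1}=(1-\eta a)Y_k+\mathcal N\big(0,2\eta(1+\delta a)\big).$$
Its stationary variance $v$ solves the Lyapunov equation $2av-\eta a^2v=2(1+\delta a)$. Hence, in stationarity,
$$\beta\,\mathbb Ef(X)=\frac{av}2=\frac12+\frac{\eta+2\delta}2\cdot\frac a{2-\eta a},$$
which is (3) with $\lambda=1/2$. The stationary density is proportional to $e^{-\beta\varphi}$, where
$$\varphi=f-\frac{\eta+2\delta}4\cdot\frac{(f')^2}{1+\delta f''}.$$

This formula makes sense for any smooth loss, and we will show that $\varphi$ has the same LLC as $f$. The difficulty is to prove that SGLD still samples $e^{-\beta\varphi}$.

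Consider $f=x_1^2x_2^2$, whose minimizers form two valleys. A local quadratic approximation makes an error of order $\beta^{-1/2}$ in each block of $1/\eta$ iterations. Diffusing a distance $r$ along a valley takes about $\beta r^2$ blocks, so summing the errors over time gives a useless bound. Our proof shows that the total error is only $r$ times a power of $\log\beta$.

### 1.3 Related Literature

General guarantees for SGLD impose global growth or smoothness conditions (Vollmer et al., 2016; Raginsky et al., 2017). Hitchcock and Hoogland (2025) show that such conditions fail for deep linear networks. Bounds based on isoperimetry also require very small steps. Already for $f=x_1^2$ in the plane, the bias bound of Vempala and Wibisono (2019) vanishes only if $\eta=o(\gamma/\beta)$.

At nondegenerate minima, the effect of the stepsize and the minibatch noise is well understood (Mandt et al., 2017; Brosse et al., 2018; Chen et al., 2021; Negrea et al., 2022). Formula (3) reduces there to the familiar Gaussian calculation. Zhang et al. (2026) obtain non-Gaussian scaling limits for SGD at a class of flat minima.

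Several recent papers study the continuous-time Langevin diffusion on degenerate landscapes. Gong et al. (2025) prove Poincaré inequalities under a local Polyak–Łojasiewicz condition. Larsson (2026) studies motion along the zero set of an analytic potential, and Wang and Zhu (2026) study the selection of minimizers and annealing. To our knowledge, no earlier result identifies the limit of (2) for the discrete algorithm at a general singular minimum.

Our proof borrows several classical devices:

- The correction $-\eta|\nabla f|^2/4$ for exact gradients is implicit in the acceptance ratio of the Metropolis-adjusted Langevin algorithm (Roberts and Tweedie, 1996).
- The Gamma law for an exact Gibbs measure with a fixed prior is standard in singular learning theory (Watanabe, 2009).
- Deriving conductance from overlapping transition kernels goes back to Lovász and Simonovits (1993).
- Balancing the flow across level sets of a likelihood ratio comes from Hellman and Cover (1970).
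- Our covering by polylogarithmically many cells is in the spirit of Yomdin (2008).

Section 2 characterizes the long-run distribution. Section 3 derives (3) and applies it to deep linear networks. Section 4 concludes.

## 2. Characterizing the Long-Run Distribution

We let $\beta\to\infty$ with $d$ and $f$ fixed. All other ingredients of (1) may depend on $\beta$. We write
$$s=\beta^{-1/2},\qquad \Lambda=\log\beta.$$
Below, $B$ is a fixed closed ball centered at the origin and $M$ is a fixed constant. Nothing is assumed about the gradients outside $B$.

**Assumption 2.1.** The function $f$ is real-analytic, nonnegative and not identically zero on a neighborhood of $B$, and $f(0)=0$.

**Assumption 2.2.** The function $L$ is $C^3$ on $B$, with $\|\nabla^3L\|\le M$. With $\omega=M(\beta\Lambda)^{-1/2}$, we have on $B$
$$|L-f|\le\omega\sqrt f,\qquad |\nabla L-\nabla f|\le\omega,\qquad\|\nabla^2L-\nabla^2f\|\le\omega .$$

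**Assumption 2.3.** The noise is $w_k(x)=m^{-1}\sum_{i=1}^m\zeta(x,Z_{k,i})$, where the $Z_{k,i}$ are i.i.d. and independent of $\{\xi_k\}$. On $B$, the field $\zeta(\cdot,Z)$ is centered and $C^2$, and it is bounded by $M\Lambda$ together with its first two derivatives. For some $\delta\ge0$, its covariance $\Sigma(x)$ satisfies
$$\Big\|\frac{\eta\beta}{2m}\Sigma(x)-\delta\nabla^2f(x)\Big\|\le M\big(s+\sqrt{f(x)}\big),\qquad x\in B. \tag{4}$$

**Assumption 2.4.** We have $\eta\to\eta_*\in[0,\infty)$ with $\eta_*a_1<2$, $\delta\to\delta_*<\infty$, and $\eta\beta/m\le M$. Moreover,
$$\Lambda^{6d+28}\le\gamma\le\beta^{o(1)},\qquad \beta^{d+2}/\eta\le T\le\beta^M.$$

### 2.1 SGLD Samples a Modified Gibbs Distribution

Let $F=L+\gamma|x|^2/(2\beta)$, $\theta=(\eta+2\delta)/4$ and $\theta_*=(\eta_*+2\delta_*)/4$. Define
$$V=\beta F-\beta\theta\,\nabla F^\top(I+\delta\nabla^2F)^{-1}\nabla F,\qquad \mu=\mathcal Z^{-1}e^{-V}\mathbf 1_B,$$
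where $\mathcal Z$ is the normalizing constant. We use $\mu$ for both the density and the measure. The *modified loss* is
$$\varphi=f-\theta_*\nabla f^\top(I+\delta_*\nabla^2f)^{-1}\nabla f .$$

**Theorem 2.1.** *Under Assumptions 2.1–2.4, and after shrinking $B$ if necessary, the following hold.*

1. *There is a constant $C$ such that, with probability tending to one, $|X_k|^2\le C\Lambda/\gamma$ and $f(X_k)\le C\Lambda/\beta$ for all $k\le T$.*
2. *Let $\psi=\psi_\beta$ be measurable, with $|\psi|=O(1+\beta f)$ uniformly on $B$. Then*
$$\frac1T\sum_{k=1}^T\psi(X_k)-\int\psi\,d\mu\to0\quad\text{in probability}.$$
3. *Under $\mu$, the variable $\beta\varphi$ converges to the $\mathrm{Gamma}(\lambda,1)$ law, in distribution and with all moments.*

### 2.2 Regarding the Assumptions

Assumption 2.2 allows $L=f$. It also allows the fluctuations of an empirical loss on $n$ observations at the standard temperature $\beta=n/\log n$, for which $\omega\asymp n^{-1/2}$.

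Condition (4) covers three cases:

- For exact gradients, take $\zeta=0$, $\delta=0$, and $m$ as large as needed.
- For arbitrary noise with bounded covariance, it holds with $\delta=0$ whenever $\eta\beta^{3/2}/m$ is bounded.
- For a well-specified likelihood, take $\delta=\eta\beta/(2m)$. Then (4) is a quantitative form of the identity between the Fisher information and the Hessian. We verify it for deep linear networks in Section 3.3.

Some restriction on $\gamma$ is needed even for the exact posterior, which is proportional to $e^{-\beta f-\gamma|x|^2/2}$. If $\gamma=\beta^a$ and $f=x^{2p}$ with $ap>1$, then $\beta\,\mathbb Ef\to0$, although $\lambda=1/(2p)$. If $\gamma=o(\Lambda)$ and $f=x_2^2(x_1-1)^4$, the posterior on $\mathbb R^2$ concentrates near $x_1=1$, away from the origin.

### 2.3 Proof of Theorem 2.1

The proof has five parts. We first analyze $\mu$ and prove statement (3). We then show, by rescaling around each point, that a block of iterations satisfies detailed balance for $\mu$ up to a relative error of about $s$. Next we prove two isoperimetric inequalities. The key step applies the stationarity equation to the level sets of the occupation density. Finally, we convert the resulting density bound into statements (1) and (2).

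The letters $c,C$ denote positive constants independent of $\beta$. All estimates are for sufficiently large $\beta$. We shrink $B$ finitely many times, in particular so that the matrices inverted above are at least $I/2$. Put
$$V_0=\beta\varphi+\gamma|x|^2/2,\qquad\Omega_a=\{x\in B:V_0(x)\le a\Lambda\}.$$

#### 2.3.1 The Modified Gibbs Distribution

**Lemma 2.1.** *If $B$ is small enough, the following hold.*

1. *On $B$ we have $cf\le\varphi\le f$ and $|\nabla f|^2+|\nabla\varphi|^2\le Cf$. Hence $\varphi$ has LLC $\lambda$, and $\sqrt{V_0}$ is $(C/s)$-Lipschitz.*
2. *Let $V_1=\beta f-\beta\theta\nabla f^\top(I+\delta\nabla^2f)^{-1}\nabla f+\gamma|x|^2/2$. Uniformly on $B$,*
$$V=V_1+O\big(\Lambda^{-1/2}(1+\sqrt{\beta f})+s\beta f\big)=V_0+o(1)(1+\beta f). \tag{5}$$
3. *For each fixed $a$, all the sets $\{x\in B:V_0\le v\}$ with $0\le v\le a\Lambda$ are connected.*

*Proof.* (1) Let $S=(I+\delta_*H)^{-1}$. Since $\eta_*a_1<2$, we can choose $\bar a>a_1/(1+\delta_*a_1)$ with $2\theta_*\bar a<1$. Near the origin, $S\nabla^2f\,S\preceq\bar aS$. Taylor's theorem therefore gives
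$$0\le f\big(x-\bar a^{-1}S\nabla f(x)\big)\le f(x)-\frac1{2\bar a}\nabla f(x)^\top S\nabla f(x).$$
This proves $|\nabla f|^2\le Cf$. Since $(I+\delta_*\nabla^2f(x))^{-1}\to S$ as $x\to0$, it also proves $\varphi\ge cf$. The bound on $\nabla\varphi$ follows from
$$\nabla\varphi=\big[I-2\theta_*\nabla^2f(I+\delta_*\nabla^2f)^{-1}\big]\nabla f+O(|\nabla f|^2). \tag{6}$$
Thus $|\nabla V_0|^2\le C\beta V_0$, which is the Lipschitz bound.

(2) Assumptions 2.2 and 2.4 give
$$\beta|L-f|\le M\Lambda^{-1/2}\sqrt{\beta f},\quad \sqrt\beta\,|\nabla F-\nabla f|\le C\Lambda^{-1/2},\quad \|\nabla^2F-\nabla^2f\|\le Cs.$$
Substitute these into the definition of $V$ and use part (1).

(3) We use an argument of Milnor (1968). Consider the semianalytic set of points $x\ne0$ at which $\nabla\varphi(x)$ is a negative multiple of $x$. If it accumulated at $0$, the curve selection lemma would give an analytic arc starting at $0$ and otherwise contained in this set. Initially $|x|$ increases along such an arc, so $\varphi$ would decrease from $0$. This is impossible.

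Hence $0$ is the only critical point of $V_0$ in a small $B$. The sublevel sets in question are compact and lie in the interior of $B$. The minimizer of $V_0$ on each of their components is a critical point, so there is only one component. ∎

We now use resolution of singularities (Hironaka, 1964; see Watanabe, 2009, Theorem 2.3). For a nonzero analytic germ vanishing at $0$, it provides a proper analytic map $\pi$ from a $d$-dimensional manifold onto a neighborhood of $0$. The map is an isomorphism off the zero set of the germ. In suitable local coordinates, the pulled-back germ and $\det D\pi$ are monomials times units, that is, nonvanishing analytic functions.

Apply this to $\varphi(x)|x|^2$. Each factor of a monomial times a unit has the same form. We obtain finitely many charts $(-1,1)^d$, centered at points of $\pi^{-1}(0)$ and covering $\pi^{-1}(B)$, in which
$$\varphi\circ\pi=\text{unit}\cdot u^{2\kappa},\qquad|\pi|^2=\text{unit}\cdot u^{2\nu},\qquad\det D\pi=\text{unit}\cdot u^h. \tag{7}$$
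Here $\kappa,\nu,h$ are multi-indices. We rescale the charts so that all power series used below converge on a neighborhood of $[-1,1]^d$. By a change of variables, $\lambda$ is the smallest of the ratios $(h_i+1)/(2\kappa_i)$ over all charts and coordinates.

**Lemma 2.2.** *Let $\mu_0\propto e^{-V_0}\mathbf 1_B$ and $Y=\beta\varphi$. Then*
$$\int e^{zY}d\mu_0\to(1-z)^{-\lambda}\quad(|z|\le1/2),\qquad\int e^{Y/4}|\mu-\mu_0|\,dx\to0.$$
*Moreover, $\mathcal Z=\beta^{-\lambda+o(1)}$, and $\mu(B\setminus\Omega_a)\le\beta^{-a/3}$ for each fixed $a>0$.*

*Proof.* Put $\mathcal Z_0(z)=\int_Be^{zY-V_0}dx$. For $a>0$ and $0<t<\lambda$, we have $e^{-aY}\le CY^{-t}$. Therefore
$$\int_Be^{-aY}dx\le\beta^{-\lambda+o(1)}. \tag{8}$$
For a lower bound, take a chart and a coordinate $i$ whose ratio is $\lambda$. On the box $|u_i|\le\beta^{-1/(2\kappa_i)}$, $|u_j|\le\gamma^{-1/2}$ for $j\ne i$, we have $V_0\le C$. Hence
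$$\mathcal Z_0(z)\ge c\beta^{-\lambda}\gamma^{-C}=\beta^{-\lambda-o(1)}. \tag{9}$$

We next derive a differential equation for $\mathcal Z_0$. Up to an error $O(e^{-c\gamma})$, a smooth partition of unity writes $\mathcal Z_0(z)$ as a finite sum of integrals
$$\int e^{-(1-z)Y}|u^h|\,b(u)\,du.$$
The weight $b\ge0$ is compactly supported over $B$, includes the factor $e^{-\gamma|\pi|^2/2}$, and satisfies $b\le C$ and $|\nabla b|\le C\gamma$. The same representation holds for $\mathcal Z_0'(z)$, with an extra factor $Y$.

In one chart, let $\mathcal I$ be the possibly empty set of coordinates whose ratio is $\lambda$. Fix a small $\epsilon_0>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $\epsilon_0$ and to $1$ above $2\epsilon_0$. For $i\in\mathcal I$, define
$$\tilde\chi_i=\chi(-\Lambda^{-1}\log|u_i|),\qquad\chi_i=\tilde\chi_i\prod_{j\in\mathcal I,\,j<i}(1-\tilde\chi_j).$$
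Then $|u_i|\le\beta^{-\epsilon_0}$ on the support of $\chi_i$, and $|u_i\partial_i\chi_i|\le C/\Lambda$. Also, $u_i\partial_iY=(2\kappa_i+O(|u_i|))Y$. Expand the identity
$$\sum_{i\in\mathcal I}\frac1{2\kappa_i}\int\partial_i\Big(u_i\chi_ie^{-(1-z)Y}|u^h|b\Big)du=0$$
and use (8). This gives
$$\int\Big(\sum_{i\in\mathcal I}\chi_i\Big)\big(\lambda-(1-z)Y\big)e^{-(1-z)Y}|u^h|b\,du=O\big(\mathcal Z_0(z)/\Lambda\big)+O\big(\beta^{-\lambda-\epsilon_0/2}\big).$$

Where $\sum_i\chi_i\ne1$, every $i\in\mathcal I$ has $|u_i|\ge\beta^{-2\epsilon_0}$. Choose $\lambda'>\lambda$ smaller than all the other ratios. Since $(1+Y)e^{-Y/2}\le CY^{-\lambda'}$, this region contributes $O(\beta^{-\lambda'+C\epsilon_0})$. For small $\epsilon_0$, this is $O(\beta^{-\lambda-c})$.

Summing over the charts and using (9), we obtain
$$(1-z)\,\mathcal Z_0'(z)/\mathcal Z_0(z)\to\lambda$$
uniformly for $|z|\le1/2$. Integrating in $z$ proves the first limit.

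By (5), $e^{V_0-V}=e^{o(1)(1+Y)}$. Since $\int e^{Y/2}d\mu_0$ is bounded, this gives the second limit and $\mathcal Z/\mathcal Z_0(0)\to1$. Finally, (5) and (8) give
$$\int_{B\setminus\Omega_a}e^{-V}\le C\beta^{-a/2}\int_Be^{-V_0/4}\le\beta^{-a/2-\lambda+o(1)}.\qquad∎$$

Lemma 2.2 proves Theorem 2.1 (3).

#### 2.3.2 Approximate Detailed Balance

Fix $K\ge1$, to be chosen at the end. From now on, constants may depend on $K$ unless stated otherwise. Set
$$\Omega=\Omega_K,\qquad\Omega'=\Omega_{2K},\qquad\ell=\max\Big\{1,\Big\lfloor\frac1{2\eta(a_1+1)}\Big\rfloor\Big\},\qquad\tau=s\Lambda^{11}.$$
We study blocks of $\ell$ iterations. Note that $c\le\ell\eta\le C$.

We use the coupling theorem of Zaitsev (1987), in the form stated by Berthet and Mason (2006). Let $S$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $a$. For every $u>0$, it can be coupled with a centered Gaussian $\bar S$ of the same covariance so that
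$$\mathbb P(|S-\bar S|>u)\le Ce^{-cu/a}, \tag{10}$$
where $c,C$ depend only on $d$.

**Lemma 2.3.** *There is a measurable $p:\Omega'\times\mathbb R^d\to[0,Cs^{-d}]$ with $p(x,y)\,dy\le\mathbb P_x(X_\ell\in dy)$ and the following properties. We write $p(x,E)=\int_Ep(x,y)\,dy$.*

1. *$p(x,\mathbb R^d)\ge1-e^{-c\Lambda^2}$.*
2. *$\mu(x)p(x,x')\le e^\tau\mu(x')p(x',x)$ for $x,x'\in\Omega'$.*
3. *$\int\min\{p(x,y),p(x',y)\}\,dy\ge c$ for $x,x'\in\Omega'$ with $|x-x'|\le4s$.*
4. *There is $c_1\in(0,1)$, independent of $K$, such that $\mathbb P_x(X_k\notin\Omega_a)\le\beta^{-c_1a}$ for each fixed $a\in(0,K]$, all $x\in\Omega_{c_1a}$ and all $k\le\ell$.*

*Proof.* Start the algorithm at $x\in\Omega'$, and let $Y_k=(X_k-x)/s$. Put $g_x=\nabla F(x)/s$, $H_x=\nabla^2F(x)$, $A=I-\eta H_x$, and
$$D_x=\eta\sum_{j<\ell}A^j,\qquad\Gamma_x=2\eta\sum_{j<\ell}A^{2j}(I+\delta H_x).$$
We have $|g_x|\le C(1+\sqrt{V_0(x)})$, $H_x=H+o(1)$, and $\|A^j\|\le C$ for $j\le\ell$. Either $\ell=1$, or $A^j\succeq I/2$ for all $j\le\ell$. Hence $D_x$ and $\Gamma_x$ have eigenvalues in $[c,C]$. They are also $C$-Lipschitz in $x$.

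*Step 1: Linearization.* Define $\hat Y_0=0$ and
$$\hat Y_{k+1}=A\hat Y_k-\eta g_x-(\eta/s)w_k(x)+\sqrt{2\eta}\,\xi_k.$$
Write $\xi_k=G/\sqrt\ell+\xi_k^\perp$, where $G=\ell^{-1/2}\sum_{k<\ell}\xi_k$ is standard normal and independent of $\xi^\perp$. Let $J_k$ and $\hat J_k$ be the derivatives of $Y_k$ and $\hat Y_k$ with respect to $G$. Then $\|\hat J_k\|\le C$, and while $X_k\in B$,
$$Y_{k+1}-\hat Y_{k+1}=A(Y_k-\hat Y_k)+O(\eta s|Y_k|^2)-(\eta/s)\big(w_k(X_k)-w_k(x)\big),$$
$$J_{k+1}-\hat J_{k+1}=A(J_k-\hat J_k)+O(\eta s|Y_k|\|J_k\|)-\eta\nabla w_k(X_k)J_k.$$

Except with probability $e^{-c\Lambda^4}$, the contribution of $\xi^\perp$ to every $\hat Y_k$ is at most $\Lambda^2$. Fix such a $\xi^\perp$ and a value of $G$ with $|G|\le\Lambda^2$. Stop the recursions when $|Y_k|>\Lambda^4$ or $\|J_k\|>\Lambda$.

When the recursions are unrolled, the terms involving $w_k$ become sums of at most $\ell m$ martingale differences, one for each sample. We have
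$$\ell m\Big(\frac\eta{sm}\Big)^2=\ell\eta\cdot\frac{\eta\beta}m\le C.$$
By Azuma's inequality, such a sum with terms bounded by $u\eta/(sm)$ is at most $Cu\Lambda^2$, except with probability $Ce^{-\Lambda^4}$. For the three recursions, we may take $u=C\Lambda$, $Cs\Lambda^5$ and $Cs\Lambda^2$, respectively. A union bound over $k\le\ell\le\beta^M$ gives, up to and including the stopping time,
$$|\hat Y_k|\le C\Lambda^3,\qquad|Y_k-\hat Y_k|+\|J_k-\hat J_k\|\le Cs\Lambda^8. \tag{11}$$
In particular, stopping does not occur.

While the trajectory remains in $B$, its first two derivatives in $G$ are deterministically at most $\beta^C$, because $(1+C\eta\Lambda)^\ell\le\beta^C$. A further union bound over a net of polynomial size therefore extends (11) to all $|G|\le\Lambda^2$ simultaneously. The resulting event is independent of $G$ and fails with probability at most $e^{-c\Lambda^4}$.

*Step 2: The transition density.* We have $\hat Y_\ell=RG+W$, where $R=\sqrt{2/(\ell\eta)}\,D_x$ and $W$ is independent of $G$. The minibatch part of $W$ is a sum of independent centered vectors of norm at most $Cs\Lambda$. By (10), there is a Gaussian $\bar W$, independent of $G$ and with the mean and covariance of $W$, such that $|W-\bar W|\le s\Lambda^5$ except with probability $Ce^{-c\Lambda^4}$.

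Let $\mathcal G$ be the intersection of this event with the event of Step 1. On $\mathcal G$, the map $G\mapsto R^{-1}(Y_\ell-\bar W)$ is within $Cs\Lambda^8$ of the identity in $C^1$ on the ball of radius $\Lambda^2$. It is therefore injective, and its image contains the ball of radius $\Lambda^2-1$.

Condition on all the randomness except $G$, and change variables. On $\mathcal G$, the density of $Y_\ell$ restricted to $\{|G|\le\Lambda^2\}$ equals the conditional density of $RG+\bar W$, up to a factor $e^{O(s\Lambda^{10})}$ and an additive error $O(e^{-c\Lambda^4})$. The latter density is bounded, so averaging preserves this comparison.

Let $q_x(y,y')$ be the $\ell$-step transition density of
$$y\mapsto y-\eta(g_x+H_xy)+\mathcal N\big(0,2\eta(I+\delta H_x)\big). \tag{12}$$
It is Gaussian with mean $y-D_x(g_x+H_xy)$ and covariance $\Gamma_x$. By (4), the vector $RG+\bar W$ has mean $-D_xg_x$ and covariance $\Gamma_x+O(s\Lambda)$. For $|y|\le\Lambda$, we have $q_x(0,y)\ge e^{-C\Lambda^2}$, which absorbs the additive error. We have thus found a subdensity of $X_\ell$ satisfying
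$$p(x,x+sy)=e^{O(s\Lambda^{10})}s^{-d}q_x(0,y)\,\mathbf 1\{|y|\le\Lambda\}. \tag{13}$$
For a jointly measurable version, take the minimum of the upper bound in (13) and the density of the absolutely continuous part of $\mathbb P_x(X_\ell\in\cdot)$.

The omitted mass is at most $Ce^{-c\Lambda^4}+\mathbb P(|RG+\bar W|>\Lambda-1)$, which proves (1). If $|x-x'|\le4s$, then both subdensities are at least $cs^{-d}$ on the ball of radius $s$ around $x-sD_xg_x$. This proves (3).

Applying (10) and (11) at time $k$ shows that, except with probability $e^{-c\Lambda^4}$, we have $|Y_k|\le C(1+\sqrt{V_0(x)})+|G_k|$, where $G_k$ is a centered Gaussian with covariance at most $CI$. For large $\beta$, these constants $C$ do not depend on $K$. Since $\sqrt{V_0(X_k)}\le\sqrt{V_0(x)}+C|Y_k|$, a Gaussian tail bound proves (4).

*Step 3: Detailed balance.* The recursion (12) is reversible with respect to $e^{-v}$, where
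$$v(y)=g_x^\top y+\tfrac12y^\top H_xy-\theta(g_x+H_xy)^\top(I+\delta H_x)^{-1}(g_x+H_xy).$$
To check this, diagonalize $H_x$ and consider a coordinate with eigenvalue $a$ and gradient $g$. Let $\Delta$ be the increment of $gy+ay^2/2$ from $y$ to $y'$. The logarithm of the ratio of the backward to the forward one-step density is
$$\Delta\,\frac{1-\eta a/2}{1+\delta a},$$
and this is also the increment of $v$. Reversibility passes to $\ell$ steps, so
$$e^{-v(0)}q_x(0,y)=e^{-v(y)}q_x(y,0).$$

Now let $x'=x+sy\in\Omega'$ with $|y|\le\Lambda$. Taylor's theorem gives $g_{x'}=g_x+H_xy+O(s\Lambda^2)$ and $H_{x'}=H_x+O(s\Lambda)$. It follows that
$$V(x')-V(x)=v(y)-v(0)+O(s\Lambda^3),\qquad q_x(y,0)=e^{O(s\Lambda^3)}q_{x'}(0,-y).$$
Together with (13), this proves (2). If $|y|>\Lambda$, both sides of (2) vanish. ∎

#### 2.3.3 Two Isoperimetric Inequalities

For $E\subset\Omega$, define its outflow by
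$$\mathrm{Out}(E)=\int_E\mu(x)\,p(x,\mathbb R^d\setminus E)\,dx.$$
A singular minimum can have narrow bottlenecks, so our global inequality is weak. We supplement it with a strong inequality on each of a small number of cells.

**Lemma 2.4.**

1. *For every measurable $E\subset\Omega$,*
$$\min\{\mu(E),\mu(\Omega\setminus E)\}\le\beta^{d/2+o(1)}\mathrm{Out}(E).$$
2. *There are at most $C\Lambda^{3d}$ sets $Q_j\subset\Omega'$ such that $\mu(\Omega\setminus\bigcup_jQ_j)\le\beta^Ce^{-\Lambda^2}$ and, for every measurable $E\subset\Omega$,*
$$\sum_j\min\{\mu(Q_j\cap E),\mu(Q_j\setminus E)\}\le\frac C{s\sqrt\gamma}\mathrm{Out}(E).$$

*Proof.* Put $e(x)=p(x,\mathbb R^d\setminus E)$ for $x\in E$, and $e(x)=p(x,E)$ for $x\in\Omega'\setminus E$. Lemma 2.3 (2) gives $\int_{\Omega'}e\,d\mu\le3\,\mathrm{Out}(E)$. Lemma 2.3 (3) gives
$$|\mathbf 1_E(x)-\mathbf 1_E(x')|\le C\big(e(x)+e(x')\big)\qquad(x,x'\in\Omega',\ |x-x'|\le4s). \tag{14}$$

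(1) Take a maximal $s$-separated subset of $\Omega$ containing $0$. The closed balls $B_i$ of radius $s$ around its points cover $\Omega$, lie in $\Omega'$, and have bounded overlap. Let $B_0$ be the ball around $0$, and let $b_0$ be the fraction of its volume lying in $E$.

Fix $x\in\Omega$. By Lemma 2.1 (3), a chain of distinct balls leads from $x$ to $B_0$, with consecutive balls intersecting and every ball meeting $\{V_0\le V_0(x)\}$. On these balls, $V_0\le V_0(x)+C\sqrt\Lambda$. Hence $\mu\ge\beta^{-o(1)}\mu(x)$ there, by (5). Average (14) over consecutive balls and sum along the chain to obtain
$$\mu(x)|\mathbf 1_E(x)-b_0|\le C\mu(x)e(x)+\beta^{o(1)}s^{-d}\int_{\Omega'}e\,d\mu.$$
Integrating over $\Omega$ proves (1).

(2) On each orthant of each chart in (7), use logarithmic coordinates:
$$\Theta(t)=\pi(\pm e^{-t_1},\dots,\pm e^{-t_d}),\qquad t\in(0,\infty)^d.$$
The map $\Theta$ is injective. The logarithms of $V_0\circ\Theta$, $|\Theta|$ and $|\det D\Theta|$ are $C$-Lipschitz.

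An analytic function bounded by a multiple of a monomial is divisible by that monomial. Its derivatives in $t$ therefore obey the same bound, up to a constant. Apply this to $f\circ\pi$, to the components of $\nabla f\circ\pi$, and to the components of $\pi$. These are bounded by multiples of $u^{2\kappa}$, $|u^\kappa|$ and $|u^\nu|$, respectively. We obtain
$$|\nabla(V_1\circ\Theta)|\le C\,V_0\circ\Theta,\qquad\|D\Theta\|\le C|\Theta|. \tag{15}$$

Cover $(0,\Lambda^2)^d$, up to a null set, by disjoint open cubes of side $1/\Lambda$. Let the $Q_j$ be those images of cubes that meet $\Omega$. There are at most $C\Lambda^{3d}$ of them, they lie in $\Omega'$, and they have bounded overlap. Up to a null set, every uncovered point of $\Omega$ has a chart coordinate with $|u_i|\le e^{-\Lambda^2}$. These points have volume at most $Ce^{-\Lambda^2}$, and $\mu\le\beta^C$ by Lemma 2.2.

By (5) and (15), $V$ oscillates by at most $C$ on each $Q_j$. Thus the pullback of $\mu$ to the corresponding cube is uniform up to a constant factor. Since $|x|^2\le C\Lambda/\gamma$ on $\Omega'$, (15) also shows that the image of any segment in the cube has length at most $\gamma^{-1/2}$.

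Choose $t,t'$ independently and uniformly in the cube, and divide the segment between them into $\lceil1/(s\sqrt\gamma)\rceil$ equal pieces. Consecutive division points have images within distance $s$. Each division point has density at most $2^d$ times the uniform density. Summing (14) along the segment and taking expectations gives
$$\min\{\mu(Q_j\cap E),\mu(Q_j\setminus E)\}\le\frac C{s\sqrt\gamma}\int_{Q_j}e\,d\mu.$$
Summing over $j$ proves (2). ∎

#### 2.3.4 The Stationarity Equation on Level Sets

Let $(x_i)$ be the Markov chain on $\Omega$ with transition subdensity $p(x,y)\mathbf 1_\Omega(y)$, killed with the remaining probability. Given $x_0\in\Omega$, let $\bar p_N$ be the average of the subdensities of $x_1,\dots,x_N$. It satisfies the stationarity inequality
$$\bar p_N(y)\le\int_\Omega\bar p_N(x)p(x,y)\,dx+\frac{p(x_0,y)}N. \tag{16}$$

**Lemma 2.5.** *Uniformly in $x_0\in\Omega$ and $N\ge1$,*
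$$\bar p_N\le\big(1+O(1/\Lambda)\big)\max\Big\{1,\frac{\beta^{d+1}e^{V_0(x_0)}}N\Big\}\,\mu$$
*outside a set of $\bar p_N$-mass at most $e^{-\Lambda^2/3}$.*

*Proof.* For $i\ge0$, define
$$\rho_i=e^{2\tau i}\Big(1+\frac1\Lambda\Big)\max\Big\{1,\frac{\beta^{d+1}e^{V_0(x_0)}}N\Big\},\qquad E_i=\{x\in\Omega:\bar p_N>\rho_i\mu\},$$
and let $\Delta_i=E_i\setminus E_{i+1}$.

Test (16) against $\mathbf 1_{E_i}$ and cancel the transitions within $E_i$. Using Lemma 2.3 (2) to bound the inflow, we get
$$\int_{E_i}\bar p_N(x)\,p(x,\mathbb R^d\setminus E_i)\,dx\le\rho_ie^\tau\mathrm{Out}(E_i)+\frac{p(x_0,E_i)}N.$$
The left side is at least $\rho_ie^{2\tau}\mathrm{Out}(E_i)-\rho_i(e^{2\tau}-1)\mu(\Delta_i)$. Rearranging gives
$$\mathrm{Out}(E_i)\le2\mu(\Delta_i)+\frac{p(x_0,E_i)}{N\tau\rho_i}. \tag{17}$$

We now absorb the last term. Markov's inequality gives $\mu(E_i)\le(1+1/\Lambda)^{-1}$, so $\mu(\Omega\setminus E_i)\ge1/(3\Lambda)$ by Lemma 2.2. Lemma 2.4 (1) then yields
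$$\mathrm{Out}(E_i)\ge\beta^{-d/2-o(1)}\mu(E_i).$$
On the other hand, Lemma 2.3 (2) and (5) give
$$p(x_0,y)\le\beta^{d/2+o(1)}e^{V_0(x_0)}\mu(y),\qquad y\in\Omega.$$
Since $\tau\ge s$, the last term of (17) is at most $\beta^{-d/2-1/2+o(1)}\mu(E_i)$. Therefore
$$\beta^{-d}\mu(E_i)\le\mathrm{Out}(E_i)\le4\mu(\Delta_i). \tag{18}$$

Call $i$ *active* if $\mu(E_i)\ge e^{-\Lambda^2/2}$. For active $i$, (18) shows that $\mu(\Delta_i)$ is much larger than both the uncovered mass in Lemma 2.4 (2) and $\Lambda^{3d}e^{-\Lambda^2}$. Hence, with $\sigma=cs\sqrt\gamma$,
$$\sum_j\mu(Q_j\cap\Delta_i)\ge\frac{\mu(\Delta_i)}2\ge\sum_j\Big[e^{-\Lambda^2}+\sigma\min\{\mu(Q_j\cap E_i),\mu(Q_j\setminus E_i)\}\Big].$$
For some $j$, the term on the left is at least the corresponding term on the right. Charge $i$ to that cell.

Fix a cell $Q_j$. Each charge moves mass at least $e^{-\Lambda^2}$ from $Q_j\cap E_i$ to $Q_j\setminus E_{i+1}$. It also does one of the following:

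- It multiplies the nonincreasing quantity $\mu(Q_j\cap E_i)$ by at most $1-\sigma$.
- It multiplies the nondecreasing quantity $\mu(Q_j\setminus E_i)$ by at least $1+\sigma$.

The first quantity lies in $[e^{-\Lambda^2},1]$ before every charge, and the second lies in this interval after the first charge. So each cell receives at most $C\Lambda^2/\sigma$ charges. The first inactive index $i_*$ therefore satisfies
$$2\tau i_*\le Cs\Lambda^{11}\cdot\frac{\Lambda^{3d+2}}{s\sqrt\gamma}\le\frac C\Lambda.$$
This proves the density bound outside $E_{i_*}$. Finally, $\bar p_N/\mu\le\beta^C$ on $\Omega$, so $E_{i_*}$ has $\bar p_N$-mass at most $\beta^Ce^{-\Lambda^2/2}$. ∎

#### 2.3.5 Proof of Theorem 2.1 (1) and (2)

Split the iterates into the subsequences $(X_{r+i\ell})_{i\ge0}$, for $0\le r<\ell$. Given $X_r=x_0\in\Omega$, such a subsequence can be coupled with $(x_i)$ so that the two agree until the latter is killed.

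*Confinement.* Let $K_0=(M+1)/c_1$, and require $c_1K\ge K_0$. Lemma 2.3 (4), applied at $x=0$, gives
$$\mathbb P(X_r\notin\Omega_{K_0})\le\beta^{-M-1},\qquad\mathbb P(X_r\notin\Omega_{1/2})\le\beta^{-c_1/2}. \tag{19}$$
Let $\varkappa(x)=1-p(x,\Omega)$ be the killing probability. Lemma 2.3 (1) and (4) give $\varkappa\le2\beta^{-c_1K}$ on $\Omega_{c_1K}$. By Lemma 2.2, $\int_\Omega\varkappa\,d\mu\le3\beta^{-c_1K/3}$.

For $x_0\in\Omega_{K_0}$ and $N\le\beta^M$, Lemma 2.5 bounds the probability of being killed within $N$ steps by
$$\varkappa(x_0)+N\int\varkappa\,\bar p_N\le C\big(\beta^M+\beta^{d+1+K_0}\big)\beta^{-c_1K/3}+\beta^Me^{-\Lambda^2/3}.$$
Choose $K$ so that this is at most $\beta^{-M-1}$. A union bound over $r$ shows that the event
$$\mathcal C=\{X_k\in\Omega\text{ for all }k\le T\}$$
has probability $1-O(1/\beta)$. This proves (1).

*Time averages.* Let $\bar\psi=\psi-\int\psi\,d\mu$, and set $\bar\psi(x_i)=0$ after killing. Then $|\bar\psi|\le C\Lambda$ on $\Omega$, and $\int\bar\psi^2d\mu\le C$ by Lemma 2.2.

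Put $N_0=\lceil\beta^{d+3/2}\rceil$. For $x_0\in\Omega_{1/2}$, Lemma 2.5 gives $\bar p_{N_0}\le(1+o(1))\mu$ outside a set of mass $e^{-\Lambda^2/3}$. By the killing bound, $\bar p_{N_0}$ has total mass $1-o(1)$. Hence $\int|\bar p_{N_0}-\mu|\to0$ and $\int\bar\psi^2\bar p_{N_0}\le C$. The Cauchy–Schwarz inequality gives
$$\sup_{x_0\in\Omega_{1/2}}\Big|\int\bar\psi\,\bar p_{N_0}\Big|\to0. \tag{20}$$

Each subsequence has length $N\ge c\beta^{d+2}$. Consider the window averages $U_i=N_0^{-1}\sum_{j=1}^{N_0}\bar\psi(x_{i+j})$. We use three facts:

- The average of $U_1,\dots,U_N$ differs from that of $\bar\psi(x_1),\dots,\bar\psi(x_N)$ by at most $C\Lambda N_0/N$.
- The variables $U_i-\mathbb E[U_i\mid x_i]$ are orthogonal at lags of at least $N_0$. Their average therefore has $L^2$ norm at most $C\Lambda\sqrt{N_0/N}$.
- By (20), $|\mathbb E[U_i\mid x_i]|\le o(1)+C\Lambda\mathbf 1\{x_i\in\Omega\setminus\Omega_{1/2}\}$.

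For $x_0\in\Omega_{1/2}$, Lemmas 2.2 and 2.5 bound the expected average of the last indicator by $3\beta^{-1/6}$. Thus
$$\sup_{x_0\in\Omega_{1/2}}\mathbb E\Big|\frac1N\sum_{i=1}^N\bar\psi(x_i)\Big|\to0.$$
The coupling and (19) transfer this bound to each subsequence on $\mathcal C$, uniformly in $r$. Averaging over $r$ gives
$$\mathbb E\Big[\mathbf 1_{\mathcal C}\Big|\frac1T\sum_{k=1}^T\bar\psi(X_k)\Big|\Big]\to0,$$
since the first $\ell$ iterates contribute only $O(\Lambda\ell/T)$. This proves (2). ∎

## 3. Identifying the Limit of the Estimator

Theorem 2.1 shows that the scaled modified loss has limiting mean $\lambda$. The estimator (2) averages the original loss, so it remains to compute the difference between the two.

### 3.1 The Exact Bias

**Theorem 3.1.** *Under Assumptions 2.1–2.4,*
$$\hat\lambda\to\lambda+\frac{\eta_*+2\delta_*}2\sum_{i=1}^d\frac{a_i}{2-\eta_*a_i}\quad\text{in probability}.$$

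*Remark.* The bias equals $\frac12\operatorname{tr}(H\Sigma_Y)-\frac12\operatorname{rank}H$, where $\Sigma_Y$ solves the Lyapunov equation
$$H\Sigma_Y+\Sigma_YH-\eta_*H\Sigma_YH=2(I+\delta_*H)$$
on the range of $H$.

*Proof.* Apply Theorem 2.1 (2) with $\psi=\beta L$. By Assumption 2.2 and Lemma 2.2, it suffices to find the limit of
$$\beta\,\mathbb E_0f=\beta\,\mathbb E_0\varphi+\theta_*\beta\,\mathbb E_0\big[\nabla f^\top(I+\delta_*\nabla^2f)^{-1}\nabla f\big], \tag{21}$$
where $\mathbb E_0$ denotes expectation under $\mu_0$. The first term tends to $\lambda$.

For the second, integration by parts on $B$ gives
$$\mathbb E_0[\nabla V_0\nabla V_0^\top]=\mathbb E_0\nabla^2V_0+O(\beta^Ce^{-c\gamma}).$$
Under $\mu_0$, we have $x\to0$ in probability, and $\beta|\nabla f|^2\le C\beta\varphi$ has bounded moments. Dividing by $\beta$ and using $\gamma s\to0$, we obtain
$$\beta\,\mathbb E_0[\nabla\varphi\nabla\varphi^\top]\to\nabla^2\varphi(0).$$
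Let $P=(I-\eta_*H/2)(I+\delta_*H)^{-1}$, which is invertible. By (6), $\nabla\varphi=P\nabla f+O(|x||\nabla f|)$ and $\nabla^2\varphi(0)=PH$. Therefore
$$\beta\,\mathbb E_0[\nabla f\nabla f^\top]\to HP^{-1}.$$
The second term in (21) thus tends to $\theta_*\operatorname{tr}[H(I-\eta_*H/2)^{-1}]$, which is the stated bias. ∎

### 3.2 A Criterion for Consistency and a Corrected Estimator

**Corollary 3.1.** *Under Assumptions 2.1–2.4, the following hold.*

1. *The estimator $\hat\lambda$ is consistent if and only if $H=0$ or $\eta_*=\delta_*=0$.*
2. *With $\hat H=\nabla^2L(0)$, the estimator*
$$\hat\lambda-\frac{\eta+2\delta}2\operatorname{tr}\big[\hat H(2I-\eta\hat H)^{-1}\big]$$
*is always consistent.*
3. *If $\delta_*=0$, the Hessian-free estimator*
$$\frac\beta T\sum_{k=1}^T\Big(L(X_k)-\frac\eta4|\nabla L(X_k)|^2\Big)$$
*is consistent.*

*Proof.* Parts (1) and (2) follow from Theorem 3.1 and $\hat H\to H$. For (3), note that $\beta(L-\eta|\nabla L|^2/4)=\beta\varphi+o(1)(1+\beta f)$, and apply Theorem 2.1. ∎

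When $\delta=\eta\beta/(2m)$, we have $\eta=\epsilon\beta/2$ and $\delta=\epsilon\beta^2/(4m)$. Part (1) then gives the stepsize criterion in Section 1.1.

### 3.3 Application to Deep Linear Networks

Let $W(x)$ be the product of the weight matrices of a deep linear network, with the parameters translated so that a chosen true parameter is $0$. We observe $n$ independent pairs $(z_i,\,W(0)z_i+e_i)$. The inputs $z_i$ are bounded with second moment matrix $S\succ0$, and the errors $e_i$ are independent standard normal vectors. Take $\beta=n/\log n$, and draw minibatches with replacement.

With $D(x)=W(x)-W(0)$, the centered negative log-likelihoods are
$$f=\tfrac12\operatorname{tr}(DSD^\top),\qquad L=\tfrac12\operatorname{tr}(D\hat SD^\top)-\langle D,\hat E\rangle,$$
where $\hat S=n^{-1}\sum_iz_iz_i^\top$ and $\hat E=n^{-1}\sum_ie_iz_i^\top$. Both $\hat S-S$ and $\hat E$ are $O_{\mathbb P}(n^{-1/2})$, and $\|D\|\le C\sqrt f$. These estimates give Assumption 2.2.

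Let $\mathcal J(x)$ be the Jacobian of $W$. The gradient for observation $i$ is $\mathcal J^\top[(Dz_i-e_i)z_i^\top]$. The empirical covariance of $e_iz_i^\top$ is $I\otimes S+O_{\mathbb P}(n^{-1/2})$, while
$$\nabla^2f=\mathcal J^\top(I\otimes S)\mathcal J+O(\|D\|).$$
Hence $\Sigma=\nabla^2f+O_{\mathbb P}(n^{-1/2}+\sqrt f)$ uniformly on $B$. Also, $\max_i|e_i|\le\Lambda$ with probability tending to one. These estimates give Assumption 2.3 with $\delta=\eta\beta/(2m)$.

By taking $M$ large, both assumptions hold with probability arbitrarily close to one. Thus, under Assumption 2.4, the limit (3) holds in probability over the data and the algorithm. This covers every depth, every width and every true parameter, although these losses violate the growth conditions of the global SGLD theory.

## 4. Conclusion

We determined the limit of the constant stepsize SGLD estimator of the LLC at every analytic local minimum. The stepsize and well-specified minibatch noise replace the loss by a comparable one with the same LLC. The remaining bias depends on the loss only through its Hessian and can be removed explicitly.

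The results are asymptotic in $\beta$ at fixed dimension, and we do not claim that the exponents in the run length or in the lower bound on $\gamma$ are optimal. For misspecified models, we obtain only the sufficient condition $\eta\to0$ with $\eta\beta^{3/2}/m$ bounded. The sharp condition in that case, and the extension to preconditioned samplers, remain open.
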